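# A Sharp Third Law for Quantum Parametric Oscillators Driven over a Frequency Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite network of quantum harmonic oscillators, initially in a Gibbs state at temperature $\mathcal T_0$. One stiffness protocol has to work for every common rescaling of the frequencies by a factor $k\in[k_1,k_2]$. We prove that lowering the mean energy of any mode to its thermal value at temperature $\mathcal T_f$ takes at least the time $\frac{\hbar}{2\pi k_B}(1/\mathcal T_f-2/\mathcal T_0)\ln(k_2/k_1)$, whatever the size of the network and the strength or sign of the stiffness. Both numerical constants are optimal. For a single oscillator whose stiffness can be lowered to zero, with a fixed band and a fixed positive tolerance, we also find the exact leading term of the minimum time between thermal states as the final temperature vanishes. It is proportional to the inverse of that temperature, whereas the law at a single frequency is logarithmic.

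## I. Introduction

Walther Nernst stated in 1912 that no finite process can bring a system to absolute zero [1]. His principle leaves open how the necessary time grows when the target temperature falls, and finite-time thermodynamics has taken up this question. Three decades after Nernst, Hendrik Bode, one of the founders of control theory, found a limitation of another kind: a load with reactance cannot be matched perfectly over a whole band of frequencies [2], [3]. We will show that, for harmonic systems, a limitation of Bode's type gives a quantitative form of Nernst's principle.

The standard model for this question is the quantum parametric oscillator, whose frequency is lowered from $\omega_0$ to $\omega_f$ in such a way that one thermal state is carried into another. The temperature then falls by the factor $\gamma^2=\omega_0/\omega_f$. The three-jump protocol of [4], [5] takes a time of order $\gamma$. Unbounded expulsive potentials make the time arbitrarily short [6], and bounded ones give a time of order $\ln\gamma$ [7], [8]. Stefanatos [9] solved the problem for bounded positive stiffness and found optimal trajectories that spiral around the initial point. He deduced in [10] that the time is logarithmic in this case too, and asked whether this law extends to more general systems.

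These protocols are designed for one exactly known frequency. The phonons of a medium, however, occupy a band of frequencies and share one control. The same situation arises for one oscillator if the strength of its trap, or the rate of the clock that plays the protocol, is uncertain. A common control for several frequencies is hard to optimize; in a related refocusing problem the global minimum time is described as open already for a few modes [11]. Other quantitative forms of the third law involve the size or complexity of the machine [12], [13], or give temperature floors that depend on the coupling to a bath [14], [15]. The effect of imperfect clocks on the control of qubits is studied in [16].

Our main result is a sum rule for any finite harmonic network with fixed masses and controlled stiffness matrix, which starts from a Gibbs state at temperature $\mathcal T_0$ (Theorem 1). Suppose that a protocol of duration $T$ cools one mode to temperature $\mathcal T_f$, as measured by its mean energy, for every frequency scale $k\in[k_1,k_2]$. The sum rule implies

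$$T\ \ge\ \frac{\hbar}{2\pi k_B}\left(\frac1{\mathcal T_f}-\frac2{\mathcal T_0}\right)\ln\frac{k_2}{k_1}.\tag{1}$$

No parameter of the machine appears in (1), and neither $2\pi$ nor $2$ can be improved.

We then return to the oscillator of [9]. For a fixed band and a fixed positive tolerance, and a lower stiffness bound that is negligible compared with the final stiffness, we find the minimum time to leading order as $\gamma\to\infty$, including its constant (Theorems 2 and 3). For the control sets of [9], with fixed tolerance and upper bound, the minimum time has order $\ln\gamma+\delta\gamma^2$, uniformly in the relative half-width $\delta\le1/2$ of the band (Theorem 4). The logarithmic law therefore fails for every band of fixed positive width.

The tools come from network theory. The closest precedents are the Bode–Fano inequality and Rozanov's bound on the thickness of metal-backed absorbers [17], with thickness in the place of time. Scherzer's theorem on chromatic aberration [18] is a qualitative relative. The analogy between parametric excitation and wave reflection is well known, see [19], and the analyticity that survives negative stiffness is familiar from indefinite strings [20]. Our protocols use Darlington's synthesis [21]. The new step is to compare the Gibbs state with squeezed states that depend analytically on $k$. This supplies the short circuit that a Rozanov bound needs, at a cost that depends on the initial temperature but not on the network.

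Section II states the problems, Section III proves the sum rule, and Section IV constructs the protocols. Examples follow in Section V and conclusions in Section VI.

## II. Formulation of the Minimum-Time Problem over a Band

Consider $N$ oscillators with Hamiltonian

$$\hat H_k(t)=\tfrac12\,\hat p^{\top}\hat p+\tfrac12\,k^2\,\hat q^{\top}K(t)\,\hat q,\qquad k>0,\tag{2}$$

where the constant masses have been absorbed in the coordinates. The control $K(t)$ is a real symmetric matrix, integrable on $(0,T)$ and independent of $k$. For $t\le0$ it equals a positive definite matrix $K_0$. At $t=0$ the system is in the Gibbs state of $\hat H_k(0)$ with inverse temperature $\beta_0=1/k_B\mathcal T_0$. It will be useful to allow $\beta_0$ to be a positive continuous function of $k$.

The mode to be cooled is specified by a unit vector $\xi\in\mathbb R^N$ and a frequency $\omega_f>0$, for example a normal mode of the final stiffness. Put $\hat q_\xi=\xi^\top\hat q$ and $\hat p_\xi=\xi^\top\hat p$. The final inverse temperature $\beta_f(k)\in(0,\infty]$ is defined through the mean energy at $t=T$:

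$$\tfrac12\left\langle\hat p_\xi^2+k^2\omega_f^2\hat q_\xi^2\right\rangle=\frac{\hbar k\omega_f}{2}\coth\frac{\hbar k\omega_f\beta_f(k)}2 .\tag{3}$$

If the mode ends in a thermal state, this is its inverse temperature in the usual sense. The other modes may be auxiliary oscillators or heat baths of any finite size. Throughout, $B=[k_1,k_2]\subset(0,\infty)$ denotes the band.

**Problem 1.** Given $\beta$, find the infimum of the times $T$ for which one control gives $\beta_f(k)\ge\beta$ for all $k\in B$.

For a single oscillator we use the notation of [9]. We set $K=\omega_0^2u$ and $\epsilon=\omega_f/\omega_0=\gamma^{-2}$, and we take $\omega_0=1$ unless it is displayed. In the proofs and in (4)–(6) we also take $\hbar=1$. Let $n(k)$ be the mean number of quanta at the final frequency when the oscillator starts from its ground state. The thermal covariance matrix is a multiple of that of the ground state, so [22]

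$$\coth\frac{k\epsilon\beta_f(k)}2=\bigl(1+2n(k)\bigr)\coth\frac{k\beta_0}2 .\tag{4}$$

Thus $2n(k)$ is the relative excess of the final energy over its adiabatic value. The transition between equilibrium states studied in [9] is the requirement $n(1)=0$.

**Problem 2.** Given a continuous tolerance $\eta>0$ on $B$ and bounds $u_1\le\gamma^{-4}<1\le u_2$, find the infimum $T_{\min}$ of the times for which one control $u_1\le u(t)\le u_2$ gives $n(k)\le\eta(k)$ for all $k\in B$.

We will follow the pure states $\psi_Y(q)\propto\exp(-k\,q^\top Yq/2)$, where $Y$ is complex symmetric and $\operatorname{Re}Y>0$. The Schrödinger equation preserves this form and gives

$$\dot Y=ik\,(K-Y^2).\tag{5}$$

A *kick* is an impulsive control whose integral is a real symmetric matrix $C$. A *flight* is an interval of length $t$ with $K=0$. With $s=ik$, they act respectively as

$$Y\mapsto Y+sC,\qquad Y^{-1}\mapsto Y^{-1}+st\,I.\tag{6}$$

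*Remark 1.* If $Y$ is read as an admittance, a kick adds a shunt capacitor, possibly a negative one, and a flight adds a series inductor. The duration of a protocol is the total inductance of the resulting ladder.

## III. The Sum Rule

Let $Q=\{\operatorname{Re}s>0,\ \operatorname{Im}s>0\}$. A real rational function is *positive real* if it maps the right half-plane into itself. A real polynomial $F$ that is positive on $[0,\infty)$ has a *spectral factor*. This is a real polynomial $h$ of the same degree, with $h(0)>0$ and all zeros in $\operatorname{Re}s<0$, such that $|h(ik)|^2=F(k^2)$. It is obtained by collecting the left zeros of $F(-s^2)$.

**Lemma 1.** If $f$ is a real polynomial with $f(0)=1$ and zeros $s_j$, then

$$\frac2\pi\int_0^\infty\ln|f(ik)|\,\frac{dk}{k^2}=f'(0)+2\sum_{\operatorname{Re}s_j>0}\operatorname{Re}\frac1{s_j}.$$

*Proof.* The identity $\int_0^\infty\ln(1+a^2k^2)\,dk/k^2=\pi a$ extends analytically from $a>0$ to $\operatorname{Re}a>0$. Taking real parts and limits gives $\int_0^\infty\ln|1+a^2k^2|\,dk/k^2=\pi|\operatorname{Re}a|$ for all complex $a$. Now use $|f(ik)|^2=\prod_j|1+k^2/s_j^2|$ and $f'(0)=-\sum_j\operatorname{Re}(1/s_j)$. ∎

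For positive real functions the next lemma is the Bode–Fano inequality. We need a weaker hypothesis because the stiffness may be indefinite.

**Lemma 2.** Let $Z$ be a real rational function with $\operatorname{Im}(sZ(s))>0$ on $Q$ and $Z(s)=Ls+O(s^2)$ at $s=0$, where $L>0$. Then, for every $\omega>0$,

$$\int_0^\infty\ln\left|\frac{1+\omega Z(ik)}{1-\omega Z(ik)}\right|\frac{dk}{k^2}\le\pi\omega L .$$

*Proof.* Write $Z=g/f$ in lowest terms with $f(0)=1$, and apply Lemma 1 to $f\pm\omega g$. The integral equals

$$\pi\omega L+\pi\sum_j\operatorname{Re}\frac1{a_j}-\pi\sum_j\operatorname{Re}\frac1{c_j},$$

where $a_j$ and $c_j$ are the roots of $\omega Z=-1$ and $\omega Z=1$ in the open right half-plane. We show that the first sum does not exceed the second.

The equality $\omega Z=-1$ at a point of $Q$ would give $\operatorname{Im}(sZ)<0$. By conjugate symmetry, all $a_j$ are therefore real. On the positive axis the hypothesis gives $(sZ)'\ge0$ away from the poles, hence $a_jZ'(a_j)\ge1/\omega$. So each $a_j$ is simple and $\omega Z$ crosses $-1$ upwards there.

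Order these roots increasingly and put $a_0=0$. On $(a_{j-1},a_j)$ the function $\omega Z$ starts in $(-1,1)$, never equals $-1$, and ends below $-1$. It must have a pole in this interval, and it tends to $+\infty$ as the first pole is approached from the left. The interval therefore contains a root $c$ of $\omega Z=1$, and $1/c>1/a_j$. The intervals are disjoint, which proves the claim. ∎

**Lemma 3.** Let $\bar n$ be the mean number of quanta of the target mode in the state $\psi_Y$, and let $y=\xi^\top Y\xi$. Then

$$\bar n\ge\frac{|y-\omega_f|^2}{4\omega_f\operatorname{Re}y},\qquad\text{that is,}\qquad\ln\Bigl(1+\frac1{\bar n}\Bigr)\le2\ln\left|\frac{y+\omega_f}{y-\omega_f}\right|,\tag{7}$$

with equality when $N=1$.

*Proof.* Put $v=(Y-\omega_f I)\xi$. We have $(\hat p_\xi-ik\omega_f\hat q_\xi)\psi_Y=ik\,(v^\top q)\psi_Y$ and $\langle\hat q\hat q^\top\rangle=(2k\operatorname{Re}Y)^{-1}$. Hence

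$$\bar n=\frac{\|(\hat p_\xi-ik\omega_f\hat q_\xi)\psi_Y\|^2}{2k\omega_f}=\frac{v^*(\operatorname{Re}Y)^{-1}v}{4\omega_f}.$$

The Cauchy–Schwarz inequality gives $|\xi^\top v|^2\le\operatorname{Re}y\cdot v^*(\operatorname{Re}Y)^{-1}v$, with equality for $N=1$. ∎

**Lemma 4 (Comparison states).** Let $\omega>0$, and let $\phi\ge0$ be integrable for $dk/k^2$ on $(0,\infty)$. There are real rational functions $Z_m$ such that:

1. $\operatorname{Im}(sZ_m)>0$ on $Q$, and $\operatorname{Re}Z_m(ik)>0$ for $k>0$;
2. $Z_m=L_ms+O(s^2)$, where $0<L_m\to\frac1{\pi\omega}\int_0^\infty\phi\,dk/k^2$;
3. $\rho_m=(1-\omega Z_m)/(1+\omega Z_m)$ satisfies $|\rho_m(ik)|\to e^{-\phi(k)}$ almost everywhere.

*Proof.* Put $\zeta=k^2/(1+k^2)$. For a polynomial $R$ that is positive on $[0,1]$, let $\phi_R=\frac12\ln(1+\zeta R(\zeta))$. These functions approximate $\phi$ in $L^1(dk/k^2)$. To see this we may assume that $\phi$ is continuous with compact support in $(0,\infty)$. We then approximate $(e^{2\phi}-1)/\zeta$ uniformly on $[0,1]$ by $R$, and note that $\zeta/k^2$ is integrable. Choose a sequence of such functions that also converges almost everywhere.

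For each $R$ we have $e^{2\phi_R}=F(k^2)/(1+k^2)^r$, where $F$ has degree $r=\deg R+1$, is positive on $[0,\infty)$, and satisfies $F(0)=1$. Let $h$ be its spectral factor and define

$$\rho=\frac{(1+s)^r}{h(s)},\qquad Z=\frac1\omega\,\frac{1-\rho}{1+\rho}.$$

Then $\rho(0)=1$ and $|\rho(ik)|=e^{-\phi_R(k)}<1$ for $k>0$, which gives point 3 and $\operatorname{Re}Z(ik)>0$. Lemma 1 gives $-\rho'(0)=\frac2\pi\int_0^\infty\phi_R\,dk/k^2$, and point 2 follows.

By the maximum principle $Z$ is positive real. It is not an automorphism of the half-plane, so it strictly decreases the hyperbolic distance to the positive axis. This is Brune's inequality $|\arg Z(s)|<\arg s$ on $Q$ [23], and it implies $0<\arg(sZ)<\pi$. ∎

We can now prove the main result. We write $[x]_+=\max(x,0)$.

**Theorem 1 (Sum rule).** For every network (2) starting from its Gibbs state, every integrable symmetric control on $(0,T)$, and every target mode,

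$$\int_0^\infty\bigl[\beta_f(k)-2\beta_0(k)\bigr]_+\frac{dk}k\le\frac{2\pi T}{\hbar}.\tag{8}$$

In particular, (1) holds for Problem 1.

*Proof.* Let $A$ be a measurable subset of a compact interval in $(0,\infty)$. It suffices to show that

$$\int_A\beta_f\,\frac{dk}k\le2\pi(T+L),\qquad L=\frac1\pi\int_A\beta_0\,\frac{dk}k,\tag{9}$$

because such sets exhaust $\{\beta_f>2\beta_0\}$. We first take a protocol made of finitely many kicks and flights, with total flight time $T$. After a rotation, $K_0=\operatorname{diag}(\varpi_1^2,\dots,\varpi_N^2)$.

*Step 1: comparison with the Gibbs state.* Apply Lemma 4 to each normal mode, with $\omega=\varpi_j$ and $\phi_j(k)=k\varpi_j\beta_0(k)\mathbf 1_A(k)$. We obtain functions $Z_{j,m}$ with $L_{j,m}\to L$. The frequency $\varpi_j$ has cancelled from this limit. Let the comparison state at $t=0$ be $\psi_Y$ with $Y=\operatorname{diag}(1/Z_{j,m}(ik))$.

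In this state the pair $(\sqrt{k\varpi_j}\,\hat q_j,\ \hat p_j/\sqrt{k\varpi_j})$ has a covariance matrix with determinant $1/4$. By Lemma 3 its trace is $(1+|\rho_{j,m}|^2)/(1-|\rho_{j,m}|^2)$. Its larger eigenvalue is therefore

$$\frac12\,\frac{1+|\rho_{j,m}|}{1-|\rho_{j,m}|}\ \longrightarrow\ \frac12\coth\frac{k\varpi_j\beta_0}2\qquad\text{for almost all }k\in A.$$

In the Gibbs state the covariance of the same pair is this limit times the identity. Both states are centered and are products over $j$. Their full covariance matrices thus satisfy $\Gamma_m\le(1+o(1))\,\Gamma_{\rm Gibbs}$.

The Heisenberg equations are linear, so the final energy (3) is the mean of a nonnegative quadratic form in the initial operators. Let $\bar n_m(k)$ be the final number of quanta of the target mode for the comparison state. For the Gibbs state this number is $1/(e^{k\omega_f\beta_f}-1)$. Consequently

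$$\liminf_{m\to\infty}\ \ln\Bigl(1+\frac1{\bar n_m(k)}\Bigr)\ge k\omega_f\beta_f(k)\qquad\text{for almost all }k\in A.\tag{10}$$

*Step 2: propagation.* The initial $Y(s)$ is a symmetric matrix of real rational functions with the two properties

$$\operatorname{Im}\frac{Y(s)}s<0\ \text{ on }Q,\qquad Y(s)=\frac{\Lambda^{-1}}s+O(1)\ \text{ at }s=0,$$

where $\Lambda=\operatorname{diag}(L_{j,m})$. A matrix with definite imaginary part is invertible, and inversion reverses the sign of that part. So the first property is equivalent to $\operatorname{Im}(sY^{-1})>0$.

By (6), a kick adds the real matrix $C$ to $Y/s$ and affects neither property. A flight adds $s^2tI$ to $sY^{-1}$. Since $\operatorname{Im}s^2>0$ on $Q$, it preserves the first property, and it replaces $\Lambda$ by $\Lambda+tI$. At the final time, $Z=1/(\xi^\top Y\xi)$ therefore satisfies the hypotheses of Lemma 2, with

$$Z'(0)=\frac1{\xi^\top(\Lambda+TI)^{-1}\xi}\le T+\max_jL_{j,m}.$$

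Lemmas 2 and 3 give

$$\int_0^\infty\ln\Bigl(1+\frac1{\bar n_m}\Bigr)\frac{dk}{k^2}\le2\pi\omega_f\bigl(T+\max_jL_{j,m}\bigr).$$

Fatou's lemma and (10) yield (9).

*Step 3: integrable controls.* Divide $[0,T]$ into equal intervals of length $\Delta$. Replace the control on each interval $J$ by the kick $\int_JK\,dt$ followed by a flight of length $\Delta$. For fixed $k$, this changes the classical propagator over $J$ by $O\bigl((\Delta+\int_J\|K\|\,dt)^2\bigr)$. The sum of these errors tends to zero with $\Delta$. Hence the final energies converge for each $k$, and Fatou's lemma gives (9) for $K$. ∎

The sum rule also applies to one fixed machine whose protocol is played at different speeds.

**Corollary 1 (Timing).** Let $K$ be integrable on $(0,1)$. Drive a network with the stiffness $K(t/\tau)$ for $0<t<\tau$, starting from the Gibbs state for $K_0$ at a fixed $\beta_0$. The final inverse temperature $\beta_\tau$ of any fixed mode satisfies

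$$\int_0^\infty[\beta_\tau-2\beta_0]_+\,\frac{d\tau}{\tau^2}\le\frac{2\pi}\hbar .$$

*Proof.* In the time $t/\tau$ and the variables $\hat q/\sqrt\tau$, $\sqrt\tau\,\hat p$, the Hamiltonian becomes (2) with $k=\tau$ and $T=1$. Energies are multiplied by $\tau$. Apply (8) with $\beta_0(k)=\beta_0/\tau$ and $\beta_f(k)=\beta_\tau/\tau$. ∎

*Remark 2.* The proof uses only that the initial second moments dominate those of the Gibbs state. It therefore covers initially uncoupled baths at different temperatures, with $\beta_0$ taken from the coldest part of the network.

## IV. Asymptotically Optimal Solution

From now on $N=1$. The flow of (5) consists of isometries of the right half-plane with the hyperbolic metric $|dY|/\operatorname{Re}Y$. If $d$ denotes the corresponding distance, (7) reads

$$n(k)=\sinh^2\tfrac12 d\bigl(Y(T),\epsilon\bigr),\qquad Y(0)=1.\tag{11}$$

Our protocols consist of a ramp with constant adiabatic parameter, as in [5], followed by an approximation of a sequence of kicks and flights.

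**Lemma 5 (Ramp).** Let $u=\omega(t)^2$ with $\omega(t)=1/(1+\mu t)$ and $0<\mu<2k$. If $Y(0)=1$, then $d(Y(t),\omega(t))\le2\operatorname{artanh}(\mu/2k)$ for all $t\ge0$. The value $\omega=\lambda\le1$ is reached in a time less than $1/(\mu\lambda)$.

*Proof.* Substitution shows that $\omega(t)y_*$ solves (5) for $y_*=\sqrt{1-\mu^2/4k^2}-i\mu/2k$. Its distances from $\omega(t)$ and from $Y(t)$ are both constant and equal to $d(y_*,1)=\operatorname{artanh}(\mu/2k)$. The last statement follows from the formula for $\omega$. ∎

**Lemma 6 (Synthesis).** Let $P$ be a polynomial that is positive on $[0,\infty)$, and define $\sigma\in(0,1)$ by $P(0)=(1-\sigma)^2/4\sigma$. For the final frequency $\sigma$, there is a finite sequence of positive kicks and flights with $n(k)=P(k^2)$ for all $k$. Its duration $T_P$ is given by

$$\sigma T_P=\frac{1+\sigma}{2\pi}\int_0^\infty\ln\frac{1+1/P(k^2)}{1+1/P(0)}\,\frac{dk}{k^2}+\frac\sigma\pi\int_0^\infty\ln\frac{P(k^2)}{P(0)}\,\frac{dk}{k^2}.\tag{12}$$

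*Proof.* We follow [21]. Let $h_+$ and $h_-$ be the spectral factors of $1+P$ and $P$, so that $h_\pm(0)=(1\pm\sigma)/(2\sqrt\sigma)$. Put $f=\sqrt\sigma\,(h_++h_-)$ and $g=(h_+-h_-)/\sqrt\sigma$. Then

$$f(0)=g(0)=1,\qquad f(s)g(-s)+f(-s)g(s)=2.\tag{13}$$

The function $Y=f/g$ satisfies $(Y-\sigma)/(Y+\sigma)=h_-/h_+$. It is positive real by the maximum principle, and by (7) the state $\psi_Y$ contains $P(k^2)$ quanta.

Suppose that $f$ and $g$ are not both constant. The leading term of (13) shows that their degrees differ, and since $Y$ is positive real they differ by one. If $\deg f>\deg g$, replace $f$ by $f-Csg$, where $C=\lim_{s\to\infty}Y/s>0$. The new quotient $Y-Cs$ is analytic and bounded in the right half-plane, and has real part $1/|g|^2$ on the imaginary axis. It is therefore positive real. If $\deg g>\deg f$, replace $g$ by $g-tsf$ in the same way, with $t>0$.

Both operations preserve (13) and lower the sum of the degrees, so we end with $f=g=1$. Read backwards, they are the kicks and flights (6) that produce $Y$ from $1$. A flight increases $g'(0)$ by its length, and a kick leaves $g$ unchanged. With $\alpha_\pm=h_\pm'(0)/h_\pm(0)$ we get

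$$\sigma T_P=\sigma g'(0)=\tfrac12(1+\sigma)(\alpha_+-\alpha_-)+\sigma\alpha_- .$$

Lemma 1, applied to $h_\pm/h_\pm(0)$, turns this into (12). ∎

The next lemma allows us to pass from a continuum to finitely many modes.

**Lemma 7.** Let $0\le u\le u_2$ with $u_2\ge1$, and put $w(k)=\exp(-d(Y(T),\epsilon))$. The total variation of $w$ on $B$ is at most $4k_2u_2T+2\pi$.

*Proof.* Let $\Phi(t,k)$ be the propagator of $(\sqrt k\,q,\ p/\sqrt k)$. It solves

$$\dot\Phi=kJD\Phi,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad D=\operatorname{diag}(u,1).$$

The matrix $M(k)=\operatorname{diag}(\sqrt\epsilon,1/\sqrt\epsilon)\,\Phi(T,k)$ has determinant one, and $1+2n=\frac12\operatorname{tr}MM^\top$. Hence $w=\|M\|^{-2}$. Differentiation in $k$ gives $M'=MJS$ with $S=\int_0^T\Phi^\top D\Phi\,dt\ge0$, so $|w'|\le2w\operatorname{tr}S$ almost everywhere.

The polar angle $\theta_j$ of the column $M_j$ satisfies $-\theta_j'=S_{jj}/|M_j|^2\ge wS_{jj}$. Therefore $|w'|\le-2(\theta_1'+\theta_2')$. A column of $\Phi$ turns in time at a rate of at most $ku_2$, and the diagonal factor changes its angle by less than $\pi/2$. So each $\theta_j$ decreases by at most $k_2u_2T+\pi/2$ between $k=0$ and $k=k_2$. ∎

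**Theorem 2 (Minimum time).** Fix a band $B$ with $k_1<k_2$ and a continuous tolerance $\eta>0$, and put

$$\mathcal I=\frac1{2\pi}\int_B\ln\Bigl(1+\frac1{\eta(k)}\Bigr)\frac{dk}{k^2}.$$

(a) For every $\gamma>1$, every integrable control with $n\le\eta$ on $B$ has duration

$$T\ge(\gamma^2-2)\,\mathcal I-\frac{1+4\ln\gamma}{2\pi}\Bigl(\frac1{k_1}-\frac1{k_2}\Bigr).\tag{14}$$

(b) If $u_2\ge1$ and $[u_1]_+=o(\gamma^{-4})$, the solution of Problem 2 satisfies

$$\lim_{\gamma\to\infty}T_{\min}/\gamma^2=\mathcal I.\tag{15}$$

(c) Suppose in addition that $u_1\ge0$ and that $u_2$ is fixed. Then (15) still holds if $n\le\eta$ is required only on a finite set $B_\gamma\subset B$, provided that every point of $B$ lies within a distance $\Delta=o(\gamma^{-2})$ of $B_\gamma$.

*Proof.* (a) Put $x=\ln(1+1/\eta)$, so that $1+2\eta=\coth(x/2)$. Since $n$ does not depend on the temperature, we may choose $\beta_0(k)$ freely. Take $k\beta_0=x+\ln(1/\epsilon)$. By (4),

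$$e^{-k\epsilon\beta_f}\le\frac{e^{-x}+e^{-k\beta_0}}{1+e^{-x-k\beta_0}}\le(1+\epsilon)e^{-x},$$

hence $k\beta_f\ge x/\epsilon-1$. Theorem 1 now gives

$$2\pi T\ge\int_B\bigl[(\gamma^2-2)x-1-4\ln\gamma\bigr]\frac{dk}{k^2},\tag{16}$$

which is (14). The same argument applies with any measurable subset in place of $B$.

(b) By (a), only the upper bound is needed. Let $\mathcal I'>\mathcal I$. By the Weierstrass theorem there is a polynomial $R$, equal to a square plus a positive constant, such that $R(k^2)<\eta(k)$ on $B$ and

$$\frac1{2\pi}\int_{\kappa_1}^{\kappa_2}\ln\Bigl(1+\frac1{R(k^2)}\Bigr)\frac{dk}{k^2}<\mathcal I'\tag{17}$$

for some $0<\kappa_1<k_1$ and $\kappa_2>k_2$. Let $\ell$ be the increasing affine map of $[\kappa_1^2,\kappa_2^2]$ onto $[-1,1]$. Apply Lemma 6 to

$$P_m(z)=R(z)\bigl(1+\ell(z)^{2m}\bigr),$$

and denote the resulting quantities by $\sigma_m$ and $T_m$. Since $|\ell(0)|>1$, the number $\sigma_m\le1/(4P_m(0))$ tends to zero exponentially.

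The function $1/P_m(k^2)$ is uniformly bounded. It tends to $1/R(k^2)$ inside $(\kappa_1,\kappa_2)$ and to zero outside the closure of this interval. Moreover $1/P_m\to0$ uniformly on a complex disc about $z=0$. By Cauchy's estimate, the first integrand in (12), including its factor $k^{-2}$, is uniformly bounded near $k=0$. By dominated convergence, the first term of (12) tends to the left side of (17).

For the second term we use

$$\ln\frac{P_m(z)}{P_m(0)}\le\ln\frac{R(z)}{R(0)}+2m\Bigl[\ln\Bigl|\frac{\ell(z)}{\ell(0)}\Bigr|\Bigr]_+ .$$

The last bracket vanishes for small $z\ge0$, so the second term is at most $O(m\sigma_m)$. We conclude that $\limsup\sigma_mT_m<\mathcal I'$.

Next choose $\mu>0$ so small that, on $B$,

$$\operatorname{artanh}\frac\mu{2k_1}+\operatorname{arsinh}\sqrt{R(k^2)}<\operatorname{arsinh}\sqrt{\eta(k)} .\tag{18}$$

Since $P_m(k^2)\to R(k^2)$ uniformly on $B$, we can fix $m$ so that (18) holds with $P_m$ in place of $R$ and $\sigma_m/\mu+\sigma_mT_m<\mathcal I'$.

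Now let $\epsilon\to0$ and put $\lambda=\epsilon/\sigma_m$. First apply the ramp of Lemma 5 until $\omega=\lambda$. Then pass to the state $Y/\lambda$, the time $\lambda t$ and the control $u/\lambda^2$. Equation (5) keeps its form, and the target becomes $\sigma_m$. The admissible range now contains the interval $[\,[u_1]_+/\lambda^2,\ 1/\lambda^2\,]$, whose endpoints tend to $0$ and $\infty$. Replace the flights of the sequence for $P_m$ by arcs at the lower endpoint, and its kicks by pulses of equal area at the upper endpoint.

The sequence is fixed and finite. The propagator therefore converges to that of the sequence, uniformly on $B$, and the rescaled duration converges to $T_m$. By (11), (18) and the triangle inequality, $n<\eta$ on $B$ for small $\epsilon$. The total duration satisfies

$$\epsilon T\le\sigma_m/\mu+\sigma_mT_m+o(1)<\mathcal I'.$$

(c) The upper bound follows from (b). For the lower bound, take controls that are feasible on $B_\gamma$ and have $T=O(\gamma^2)$. The constraint is $w\ge w_\eta$, where $w_\eta=\exp(-2\operatorname{arsinh}\sqrt\eta)$ is continuous. Comparing each $k$ with the nearest point of $B_\gamma$ and using Lemma 7, we obtain

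$$\int_B[w_\eta-w]_+\,dk\le2\Delta\,(4k_2u_2T+2\pi)+o(1)\to0 .$$

Hence, for each $\theta>1$, we have $n\le\theta\eta$ outside a subset of $B$ whose measure tends to zero. Apply (16) on the remaining set with the tolerance $\theta\eta$. Let $\gamma\to\infty$ and then $\theta\to1$. ∎

*Remark 3.* The limit (15) is reached with $0\le u\le1$, so stronger traps and expulsive potentials gain nothing at leading order. For finite bounds the controls can be taken bang-bang. Indeed, such controls are weak-$*$ dense, weak-$*$ convergence implies uniform convergence of the propagators on $B$, and our construction gives a strict inequality.

We can now solve Problem 1 to leading order for a given oscillator.

**Theorem 3 (Third law).** Fix one oscillator with initial frequency $\omega_0$, a constant $\beta_0$, and a band with $k_1<k_2$. Let $T^*(\beta)$ be the infimum in Problem 1 over all $\omega_f>0$ and all controls $0\le u\le1$. Then

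$$\lim_{\beta\to\infty}\frac{T^*(\beta)}{\beta}=\frac\hbar{2\pi}\int_B\coth\frac{\hbar k\omega_0\beta_0}2\,\frac{dk}k .$$

The limit is the same if all integrable controls are allowed.

*Proof.* Put $\nu=\coth(k\beta_0/2)$. Take $\beta>\beta_0$, any $\omega_f$, and any integrable control with $\beta_f\ge\beta$ on $B$. Apply this control to the colder initial state $\beta_0'=\sqrt{\beta_0\beta}$, and denote the corresponding quantities by $\nu'\le\nu$ and $\beta_f'$. By (4) and the concavity of $\tanh$,

$$\tanh\frac{k\epsilon\beta_f'}2=\frac\nu{\nu'}\tanh\frac{k\epsilon\beta_f}2\ge\tanh\Bigl(\frac\nu{\nu'}\,\frac{k\epsilon\beta}2\Bigr).$$

Theorem 1 gives $2\pi T\ge\int_B(\beta\nu/\nu'-2\beta_0')\,dk/k$. Since $\nu'\to1$ uniformly and $\beta_0'/\beta\to0$, this proves the lower bound.

For the upper bound fix $0<\theta<\beta_0$, take $\epsilon=\theta/\beta$, and define $\eta>0$ by $(1+2\eta)\nu=\coth(k\theta/2)$. By (4), $n\le\eta$ is equivalent to $\beta_f\ge\beta$. Theorem 2(b) gives $\limsup T^*/\beta\le\mathcal I/\theta$. Finally,

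$$\ln(1+1/\eta)=2\operatorname{artanh}\bigl(\nu\tanh(k\theta/2)\bigr)=\theta k\nu+O(\theta^3)$$

uniformly on $B$, and we let $\theta\to0$. ∎

**Corollary 2 (Sharpness).** Fix $\beta_0$, $\omega_f$, a band with $k_1<k_2$, and a continuous profile $\beta^*>0$ on it. If $T>\frac\hbar{2\pi}\int_B\beta^*\,dk/k$, then a single oscillator with sufficiently large $\omega_0$ and a control $0\le u\le1$ reaches $\beta_f\ge\beta^*$ on $B$ within the time $T$. Moreover, neither of the constants $2\pi$ and $2$ in (1) and (8) can be decreased.

*Proof.* Take $\theta>1$ and $\eta=1/(e^{\theta k\omega_f\beta^*}-1)$, and let $\omega_0\to\infty$. By (15), the physical duration $T_{\min}/\omega_0$ tends to $\mathcal I/\omega_f=\frac\theta{2\pi}\int_B\beta^*dk/k$. This is less than $T$ for $\theta$ close to $1$. The last factor in (4), now $\coth(k\omega_0\beta_0/2)$, tends to $1$ uniformly, so eventually $\beta_f\ge\beta^*$. A constant profile $\beta^*\to\infty$ shows that $2\pi$ is optimal.

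For the constant $2$, take a sudden jump. Here $T=0$ and $1+2n=(1+\epsilon^2)/2\epsilon$. By (4), $\beta_f/\beta_0\to2/(1+\epsilon^2)$ uniformly on $B$ as $\omega_0\beta_0\to0$, and $\epsilon$ can be arbitrarily small. ∎

The last theorem connects (15) with the logarithmic law of [9], [10].

**Theorem 4 (Crossover).** Fix constants $\eta>0$ and $u_2\ge1$. There are $c,C,\gamma_0>0$, depending only on them, such that

$$c\,(\ln\gamma+\delta\gamma^2)\le T_{\min}\le C\,(\ln\gamma+\delta\gamma^2)$$

whenever $\gamma\ge\gamma_0$, $0\le u_1\le\gamma^{-4}$, and $B=[1-\delta,1+\delta]$ with $0\le\delta\le1/2$.

*Proof.* Put $d_0=2\operatorname{arsinh}\sqrt\eta$. If $\dot W_j=i(v_j-W_j^2)$ for real $v_1,v_2$, then

$$\frac{d}{dt}\,d(W_1,W_2)\le\frac{|v_1-v_2|}{\operatorname{Re}W_1}.\tag{19}$$

Indeed, after pulling back by the isometric flow of the second equation, $W_2$ is at rest and the right side is the speed of $W_1$.

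For the lower bound take $W_1=v_1=1$ and $W_2=Y$ at $k=1$. Since $d(1,\epsilon)=2\ln\gamma$, we obtain $u_2T\ge2\ln\gamma-d_0$. The term $\delta\gamma^2$ follows from (16).

For the upper bound we use the variable $b$ of [9]. At $k=1$ we have $Y=b^{-2}-i\dot b/b$, where $\ddot b+ub=b^{-3}$. Suppose that a control $u\ge0$ carries $Y$ from a real value to $\epsilon$ at $k=1$. For general $k$, the function $kY$ solves the equation above with $v=k^2u$. By (19), the same control and initial value give

$$d(Y(T),\epsilon)\le2|\ln k|+|k^2-1|\,G\le4\delta+\tfrac52\delta G,\qquad G=\int ub^2\,dt,\tag{20}$$

for $k\in B$. We construct such a control through a rest point $b=a\in[1/\gamma,\gamma]$.

*From $a$ to $\gamma$.* Apply $u=\epsilon^2$, for which $b^2=a^2\cos^2\epsilon t+(\epsilon a)^{-2}\sin^2\epsilon t$. Switch to $u=1$ when $\dot b^2+b^2+b^{-2}$ first equals $\gamma^2+\gamma^{-2}$. This happens no later than $b$ reaches $\gamma$, so the first arc has $\sin\epsilon t\le\epsilon a\gamma$ and lasts at most $\pi a\gamma/2$. At the switching point, $\dot b\ge0$ and $\dot b^2+b^{-2}\le a^{-2}$.

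The second arc reaches $(b,\dot b)=(\gamma,0)$ within the time $\pi/2$. At a time $t$ before its end, $\dot b^2+b^{-2}\ge\gamma^2\sin^2t$, so it lasts at most $\pi/(2a\gamma)$. Since $b\le\gamma$ throughout, the two arcs take at most $\pi a\gamma$ and contribute at most $\pi\gamma/a$ to $G$.

*From $1$ to $a=2^{-j}\le1$.* Apply $j$ times the control $u=1/4$ for a time $\pi$ followed by $u=1$ for a time $\pi/2$. This is admissible for $\gamma^4\ge4$. Each cycle moves the rest point from $b$ to $2/b$ and then to $b/2$. The duration is at most $\frac{3\pi}2\log_2\gamma$. The contribution to $G$ is at most $\frac{3\pi}4\sum_{l=1}^j4^l\le\pi/a^2\le\pi\gamma/a$.

*From $1$ to $a>1$.* Use the ramp of Lemma 5 with $\mu=\tanh(d_0/4)$ until $\omega=a^{-2}$. It takes less than $a\gamma/\mu$ and causes an error of at most $d_0/2$ on $B$. In this case we apply (20) only to the last two arcs.

In both cases the final distance from $\epsilon$ is at most $d_0/2+20\delta\gamma/a$. Let $a$ be the smallest integer power of $2$ with $a\ge\max(1/\gamma,\ 40\delta\gamma/d_0)$. If $a\le\gamma$, the control just constructed is feasible. If $a>\gamma$, the ramp alone is feasible and takes less than $\gamma^2/\mu\le a\gamma/\mu$. Therefore

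$$T_{\min}\le\tfrac{3\pi}2\log_2\gamma+(\pi+1/\mu)\,a\gamma,\qquad a\gamma\le2+80\,\delta\gamma^2/d_0 .\qquad∎$$

## V. Examples

Delta-kick cooling [24] gives a direct check of the sum rule. Take a flight of length $T$ followed by the kick $C=1/T$, and let $\omega_f\to0$. The final momentum is $(1-k^2)\hat p-k^2\hat q/T$, so

$$\beta_f(k)=\frac{4\tanh(\hbar k\omega_0\beta_0/2)}{\hbar k\omega_0\left[(1-k^2)^2+k^2/(\omega_0T)^2\right]} .$$

As $\omega_0\to\infty$, the peak at $k=1$ becomes arbitrarily high and narrow. Its area tends to $2\pi T/\hbar$, the value allowed by (8). Corollary 2 shows that suitable protocols can distribute nearly the same area over any prescribed continuous profile.

We next compare with the single-frequency optimum, using the tolerance $\eta=0.01$. For $\gamma=8$, $u_1=0.0002$ and $u_2=1$, the minimum time found in [9] is $7.3863$. For a band with $\delta=0.1$, (14) gives $T>8.8$, even with unbounded controls. The difference grows quickly with $\gamma$. For $\gamma=100$, the construction in Theorem 4 with $a=1/64$ performs the exact transition at $k=1$ in a time below $34$. A spread of only one percent, $\delta=0.01$, already forces $T>146$.

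In physical units, $\hbar/2\pi k_B\approx1.216\times10^{-12}\ \mathrm{K\,s}$. Consider harmonic phonons with linear dispersion, controlled through the stiffness of the medium, so that $k$ is the wave number. By (1), cooling one octave of modes from $100$ nK to $1$ pK takes at least $0.84$ s.

Finally, consider an Otto refrigerator whose oscillator leaves the hot bath in equilibrium at $\mathcal T_0$. Suppose that it must absorb heat from a bath at $\mathcal T_c<\mathcal T_0/2$ for every $k\in B$. The expansion stroke then obeys (1) with $\mathcal T_f=\mathcal T_c$. The heat absorbed in one cycle is at most $k_B\mathcal T_c$, so the cooling power per oscillator is at most

$$\frac{2\pi k_B^2\mathcal T_c^2}{\hbar\,(1-2\mathcal T_c/\mathcal T_0)\ln(k_2/k_1)} .$$

The exponent $3/2$ obtained at a single frequency in [5] is therefore unavailable over a fixed band.

## VI. Conclusion

We proved a sum rule that limits the cooling of any mode of a harmonic network in terms of the duration of the protocol and the initial temperature alone. Its constants are optimal. For one oscillator driven over a fixed band, protocols with bounded nonnegative stiffness attain the resulting lower bounds to leading order as the final temperature vanishes.

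Some questions remain open. When $u_1=\gamma^{-4}$, Theorem 4 gives the order of the minimum time, but we have not found its constant. We have not shown that (1) can be approached at every finite ratio $\mathcal T_0/\mathcal T_f>2$. Our proofs also use the form (2) of the Hamiltonian, and they make no claim about anharmonic potentials or feedback.
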